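# Padding Sensor Neighborhoods to Tiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider wireless sensors on the points of a $d$-dimensional lattice, each interfering with a translate of the same set $N$ of $n$ points. If $N$ tiles the lattice, then a construction of Klappenecker, Lee, and Welch gives an optimal collision-free schedule. If it does not, then one can apply their construction to a larger set that tiles. It is shown that this never requires more than $2^{n-1}$ time slots. For every $n\ge3$, there is a disconnected neighborhood for which it requires exactly that many, although $n+1$ slots suffice. For arbitrary neighborhoods of range $R$ in a fixed dimension, the worst ratio to the optimum is $R^{d/2+o(1)}$. By contrast, a tiling with four prototiles containing $N$, which need not be connected or nested, always yields at most $5m+2$ slots, where $m$ is the optimum.

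## 1 Introduction

Sensors that share a radio channel have to take turns. We consider sensors on the points of a lattice, where a broadcast from the point $x$ affects the points of $x+N$ for a fixed finite set $N$, called the neighborhood. Each sensor is given one of $m$ time slots, and the slots repeat periodically. The schedule is *collision-free* if sensors sharing a slot always affect disjoint sets of points.

Klappenecker, Lee, and Welch [7] showed that a tiling of the lattice by translates of $N$ yields such a schedule with $|N|$ slots, which is optimal. They also derived schedules from tilings with several prototiles. However, the shape of $N$ is dictated by the hardware, and it need not tile. The obvious remedy is to *pad* the neighborhood: one pretends that each sensor affects some additional points, chosen so that the enlarged neighborhoods tile. The resulting schedule is collision-free for the true neighborhood as well. The goal of this paper is to determine how many time slots can be lost in this way.

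**Related Work.** The closest earlier work is [7], which does not consider padding. Every finite subset of a lattice lies in a tile, for instance in a box, so the issue is quantitative. Weiss [11] studied the qualitative question in more general groups. Gruslys, Leader, and Tan [5] made an arbitrary finite set tile by raising the dimension and allowing rotations. We are not aware of an earlier determination of the worst-case size of the smallest tile containing a given set.

Our results on one prototile use two classical tools. The upper bound $2^{n-1}$ uses the digit structure behind Newman's description of the tiles of $\mathbf Z$ of prime power size [8]. The lower bounds use the dilation theorem of Tijdeman [10], which Szegedy [9] proved in all dimensions; see also [2, 3]. The good schedules in our examples come from rotations of a circle or a torus, a standard way to color Cayley graphs; see Katznelson [6].

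Several prototiles are known to be more flexible than one. Tiling $\mathbf Z^2$ by translates is decidable for one prototile, by a theorem of Bhattacharya [1], and undecidable for two, as Yang and Shen recently showed [12]. We borrow from Greenfeld and Tao [4] the device of building tiles from cosets of finite subgroups and placing them along the graph of a function.

**Contributions.** Let $\chi(N)$ be the optimal number of slots, and let $\tau_k(N)$ be the least number obtainable by padding $N$ to at most $k$ prototiles. Neighborhoods and prototiles are arbitrary finite sets containing $0$. Our results are as follows.

1) The maximum of $\tau_1(N)$ over neighborhoods with $n$ points is exactly $2^{n-1}$, in every dimension. For $n\ge3$, it is attained by a neighborhood with $\chi(N)=n+1$, the least possible value for a neighborhood that does not tile (Theorem 1).

2) For fixed $d$, the maximum of $\tau_1(N)/\chi(N)$ over neighborhoods of range at most $R$ is $R^{d/2+o(1)}$. In the plane, for every $\varepsilon>0$ and large $R$, the best tile can require $R^{2-\varepsilon}$ slots when $R$ slots suffice (Theorem 2).

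3) Four prototiles lose only a constant factor, which is independent of the dimension: $\tau_4(N)\le |N|+4\chi(N)+2$ (Theorem 3). If $d\ge2$, then three prototiles already give the polynomial bound $\tau_3(N)\le7|N|^4$ (Theorem 4).

The examples in 1) and 2) are not connected, and we make no claim about polyominoes. The tilings in 3) are not required to be *respectable* in the sense of [7], that is, to have one prototile containing all the others. The case of two prototiles remains open.

## 2 Padded Tilings and Their Schedules

We fix a basis $e_1,\dots,e_d$ of the lattice $L$ and identify $L$ with $\mathbf Z^d$. A *neighborhood* is a finite subset $N$ of $L$ containing $0$. It has *range at most $R$* if $N\subseteq[-R,R]^d$. We write $N-N=\{u-v\mid u,v\in N\}$ and $rN=\{ru\mid u\in N\}$.

A *schedule* with $m$ slots is a map $c$ from $L$ to a set of $m$ elements. It is collision-free if and only if $c(x)\ne c(y)$ whenever $x-y$ is a nonzero element of $N-N$. We denote by $\chi(N)$ the least $m$ for which a collision-free schedule exists. If $|N|=n$, then
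$$n\le\chi(N)\le n(n-1)+1.$$
Indeed, the $n$ sensors in $x-N$ all affect $x$ and need distinct slots, and the upper bound follows by assigning slots greedily.

Let $N_1,\dots,N_k$ be finite subsets of $L$, called *prototiles*, and let $T_1,\dots,T_k$ be possibly empty subsets of $L$. We say that they form a *padded tiling* for $N$ if the following conditions hold:

**P1.** For every $x$ in $L$, there is exactly one triple $(i,t,u)$ with $t\in T_i$, $u\in N_i$, and $x=t+u$.

**P2.** Every $N_i$ contains $N$.

The schedule of [7] gives the sensor $x=t+u$ the slot $u$. Two distinct sensors with the same slot are of the form $t+u$ and $t'+u$ with $t\ne t'$. The sets $t+N$ and $t'+N$ lie in different tiles, so these sensors do not collide. As observed in [7], respectability is not needed for this conclusion.

The number of slots is $|N_1\cup\dots\cup N_k|$, which we call the *cost* of the padded tiling. Let $\tau_k(N)$ be the least cost with $k$ prototiles. Then
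$$\tau_1(N)\ge\tau_2(N)\ge\dots\ge\chi(N).$$

A set $M$ that tiles $L$ on its own is called *exact*. Thus, $\tau_1(N)$ is the size of the smallest exact set containing $N$. We have $\chi(N)=|N|$ if and only if $N$ is exact. One direction is the schedule above. For the other, note that with $|N|$ slots each slot occurs exactly once in every set $x-N$, so the sensors of any one slot provide a tiling.

It will be convenient to construct tilings in quotients of $L$, where **P1** and **P2** make sense without change.

**Lemma 1.** *Let $\Phi\colon L\to G$ be a surjective homomorphism that is injective on $N$. If $G$ has a padded tiling for $\Phi(N)$ with $k$ prototiles and cost $m$, then $\tau_k(N)\le m$.*

*Proof.* Choose a preimage $\sigma(g)$ of every $g$ in $G$, such that $\sigma(\Phi(u))=u$ for $u\in N$. Replace each prototile $N_i$ by $\sigma(N_i)$ and each $T_i$ by $\Phi^{-1}(T_i)$. The representations of a point $x$ in **P1** correspond bijectively to those of $\Phi(x)$. Condition **P2** and the cost are preserved. ∎

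For a neighborhood of range at most $R$, we will use the homomorphism
$$\pi(x)=\sum_{i=1}^d(2R+1)^{i-1}x_i$$
from $L$ onto $\mathbf Z$. It is injective on $N$, and $|\pi(v)|<(2R+1)^d$ for all $v\in N-N$.

## 3 Padding to a Single Prototile

A schedule only has to separate sensors whose difference lies in $N-N$. A schedule that comes from a single tile is forced to separate many multiples of these differences as well. The next lemma is a consequence of the dilation theorem [9, 10]. We include the known short proof of that theorem.

**Lemma 2.** *Let $M$ be an exact set with $m$ elements, and let $C$ be a finite subset of $L$. Suppose that every nonzero element of $C-C$ has the form $rv$, where $v\in M-M$ and $r$ is an integer coprime to $m$. Then $|C|\le m$.*

*Proof.* Let $T$ provide a tiling with $M$. In terms of convolutions of indicator functions, this means $1_M*1_T=1$. Let $p$ be a prime not dividing $m$, and put $f=1_{pM}*1_T$. The $p$-fold convolution of $1_M$ is congruent to $1_{pM}$ modulo $p$. Hence
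$$f\equiv m^{p-1}\equiv1\pmod p,$$
and in particular $f\ge1$ everywhere. On the other hand, $1_M*f=1_{pM}*1=m$. Each value of $1_M*f$ is a sum of $m$ values of $f$, so $f=1$. Thus, $T$ provides a tiling with $pM$.

By iteration, $T$ provides a tiling with $rM$ for every positive $r$ coprime to $m$. It follows that $(T-T)\cap r(M-M)=\{0\}$. The same holds for negative $r$, since $M-M$ is symmetric. Therefore, each of the $m$ sets $T+u$ with $u\in M$ contains at most one point of $C$. These sets cover $L$, so $|C|\le m$. ∎

**Theorem 1.** *Let $d\ge1$. Every neighborhood $N$ with $n$ points satisfies $\tau_1(N)\le2^{n-1}$. For every $n\ge3$, there is a neighborhood $N$ with $n$ points such that*
$$\chi(N)=n+1\qquad\text{and}\qquad\tau_1(N)=2^{n-1}.$$

*Proof.* We begin with the upper bound. Let $V$ be the set of all $j$ such that $2^j$ is the largest power of two dividing some nonzero difference of $\pi(N)$.

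We claim that $|V|\le n-1$. This is clear for $n=1$. Otherwise, let $j$ be the least element of $V$. The set $\pi(N)$ splits into two nonempty classes modulo $2^{j+1}$, of sizes $n'$ and $n''$, and differences between the two classes contribute only $j$. By induction, $|V|\le1+(n'-1)+(n''-1)=n-1$.

Choose $a\ge1$ larger than all elements of $V$. Write the elements of $G=\mathbf Z/2^a\mathbf Z$ as binary strings, starting with the least significant digit in position $0$. The images of the points of $N$ are distinct strings, and any two of them first differ at a position in $V$.

We build a set $M$ of strings one position at a time. At a position in $V$, every prefix is continued with both digits. At any other position, every prefix is continued with only one digit. If the prefix begins a string from $N$, then we use the next digit of that string, which is uniquely determined. Otherwise, we use $0$. The set $M$ contains the image of $N$ and has $2^{|V|}$ elements, any two of which first differ at a position in $V$.

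Let $T$ be the set of strings that are $0$ at all positions in $V$. Two elements of $T$ first differ at a position outside $V$. Hence $(M-M)\cap(T-T)=\{0\}$. Since $|M||T|=2^a$, the translates $t+M$ with $t\in T$ tile $G$. Lemma 1 gives $\tau_1(N)\le2^{|V|}\le2^{n-1}$.

For the example, put $D=(2^n)!$ and
$$N=\{u_0,\dots,u_{n-1}\},\qquad u_0=0,\qquad u_i=D^{i-1}e_1\quad(1\le i\le n-1).$$
Suppose that an exact set $M\supseteq N$ has $m<2^{n-1}$ elements. Let $C$ consist of the $2^{n-1}$ distinct subset sums of $u_1,\dots,u_{n-1}$. Consider two of these sums, and let $i$ be the least index that occurs in just one of them. Their difference is $(\pm1+Dz)u_i$ for some integer $z$. The factor $\pm1+Dz$ is coprime to $m$, since $m$ divides $D$, and $u_i\in M-M$. Lemma 2 gives $m\ge2^{n-1}$, a contradiction. Therefore, $\tau_1(N)=2^{n-1}$.

Since $2^{n-1}>n$, the set $N$ is not exact, so $\chi(N)\ge n+1$. It remains to find a schedule with $n+1$ slots. Put
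$$\alpha=\frac1n\sum_{j=1}^{n-1}jD^{1-j},$$
and define $\phi\colon L\to\mathbf R/\mathbf Z$ by $\phi(x)=\alpha x_1$. As $n$ divides $D$, we have
$$\phi(u_i)=\frac in+\varepsilon_i,\qquad 0\le\varepsilon_i<\frac1{D-1}\le\frac1{n(n+1)},$$
for $0\le i\le n-1$. Thus, the points $\phi(u_i)$ have pairwise distances at least $1/(n+1)$ on the circle.

Divide the circle into $n+1$ half-open arcs of equal length, and let the slot of $x$ be the arc containing $\phi(x)$. If $x$ and $y$ share a slot, then $\phi(x-y)$ has distance less than $1/(n+1)$ from $0$. Hence $x-y$ is not a nonzero element of $N-N$, and the schedule is collision-free. ∎

## 4 Neighborhoods of Bounded Range

The example in Theorem 1 has an enormous range. A neighborhood of range at most $R$ can always be padded to the box $[-R,R]^d$, at the cost of $(2R+1)^d$ slots. We now show that this crude choice can be nearly the best single prototile, even when the optimal number of slots is below the square root of its size.

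**Theorem 2.** *Fix $d\ge1$.*

*(i) Every neighborhood $N$ of range at most $R$, where $R\ge2$, satisfies*
$$\tau_1(N)=O\bigl(R^{d/2}\sqrt{\log R}\bigr)\,\chi(N),$$
*with a constant depending only on $d$.*

*(ii) For every $\varepsilon>0$ and every sufficiently large $R$, there is a neighborhood $N$ of range at most $R$ such that*
$$\chi(N)\le R^{d/2}\qquad\text{and}\qquad\tau_1(N)\ge R^{d-\varepsilon}.$$

*Proof.* (i) Let $n=|N|$. The product of the positive differences of $\pi(N)$ is at most $(2R+1)^{dn^2}$. By Chebyshev's estimate for the product of the primes up to a given bound, some prime $p=O(n^2\log R)$ does not divide it. Then $N$ maps injectively into $\mathbf Z/p\mathbf Z$. Taking this whole group as the prototile in Lemma 1 gives $\tau_1(N)\le p$. We also have $\tau_1(N)\le(2R+1)^d$. The claim follows from the geometric mean of these two bounds and $n\le\chi(N)$.

(ii) We construct a neighborhood whose differences include suitable prime multiples of all vectors in a large box. These multiples will be harmless for a schedule that comes from a torus, but Lemma 2 will apply to them.

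Fix an integer $s>d^2/\varepsilon$, and let $\ell$ be a large integer. Implied constants may depend on $d$ and $s$. Put $b=\lceil\beta\ell^{d/s}\rceil$, where $\beta\ge1$ is a constant chosen below. For large $\ell$, there is a set $\mathcal P$ of $2s+1$ primes in the interval $[b,2b]$. Let
$$X=\{-\ell,\dots,\ell\}^d,\qquad Y=\ell X,\qquad C=\{1,\dots,\ell^2\}^d.$$
Division with remainder shows that $C-C\subseteq Y-X$.

*The torus.* For a point of $(\mathbf R/\mathbf Z)^s$, let $\|\cdot\|$ denote the largest distance of a coordinate from $0$. We claim that there is a homomorphism $\phi\colon L\to(\mathbf R/\mathbf Z)^s$ with the following properties:

**H1.** For every $r\in\mathcal P$ and every nonzero $v$ in $(X-X)\cup(Y-Y)$, we have $\|\phi(rv)\|\ge2/b$.

**H2.** For every nonzero $v$ in $C-C$, at most one $r\in\mathcal P$ satisfies $\|\phi(rv)\|<1/b$.

Choose $\phi(e_1),\dots,\phi(e_d)$ independently and uniformly at random. Then $\phi(v)$ is uniform for every $v\ne0$. Therefore, **H1** fails with probability at most
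$$2(2s+1)(4\ell+1)^d(4/b)^s=O(\beta^{-s}).$$

For **H2**, let $\theta$ be uniform on $\mathbf R/\mathbf Z$, and let $r,r'$ be distinct primes in $\mathcal P$. Given $r\theta$, the point $r'\theta$ is uniform on a set of $r$ equally spaced points. At most $2r/b+1\le3r/b$ of them lie within $1/b$ of $0$. Hence $r\theta$ and $r'\theta$ both lie within $1/b$ of $0$ with probability at most $6/b^2$. Since the $s$ coordinates are independent, **H2** fails with probability at most
$$(2s+1)^2(2\ell^2)^d(6/b^2)^s=O(\beta^{-2s}).$$
The constants in these two estimates do not depend on $\beta$. We fix $\beta$ so large that the probabilities sum to less than one, and we fix a suitable $\phi$.

*The neighborhood.* Let $r\in\mathcal P$. Call a pair $(x,y)\in X\times Y$ *close* if $\|\phi(ry-rx)\|<1/b$. By **H1** and the triangle inequality, the close pairs form a matching between $X$ and $Y$, regarded as separate vertex sets. We can therefore label the vertices by binary strings of length $h=\lceil\log_2(2|X|)\rceil$ so that $x\in X$ and $y\in Y$ have the same label if and only if they are close.

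For each position $i\le h$ and each bit $\eta$, form the set
$$\{rx\mid x\in X\text{ has bit }\eta\text{ at position }i\}\ \cup\ \{ry\mid y\in Y\text{ has bit }1-\eta\text{ at position }i\}.$$
Doing this for all $r\in\mathcal P$, we obtain sets $S_1,\dots,S_J$ with $J=O(\log\ell)$. They lie in $[-W,W]^d$ for $W=2b\ell^2$, and they have two properties:

**S1.** Every nonzero $v\in S_j-S_j$ satisfies $\|\phi(v)\|\ge1/b$.

**S2.** If $r\in\mathcal P$, $v\in C-C$, and $\|\phi(rv)\|\ge1/b$, then $rv\in S_j-S_j$ for some $j$.

Property **S1** holds by **H1** and because no set uses both members of a close pair. For **S2**, write $v=y-x$ with $x\in X$ and $y\in Y$. The pair $(x,y)$ is not close, so its labels differ at some position, and one of the sets contains both $rx$ and $ry$.

Let $N$ be the union of the sets $S_j+5Wje_1$, translated so that it contains $0$. Its range is at most $5WJ=O(\ell^{2+d/s}\log\ell)$.

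*A short schedule.* Divide the torus into $b^s$ half-open cubes of side $1/b$. The slot of $x$ is the pair consisting of the cube containing $\phi(x)$ and the residue of $\lfloor x_1/W\rfloor$ modulo $6J$.

Suppose that $x-y$ is a nonzero element of $N-N$. If it is a difference within one of the $J$ pieces, then $\phi(x)$ and $\phi(y)$ lie in different cubes by **S1**. Otherwise, $3W\le|x_1-y_1|\le5WJ$, and the residues differ. Therefore,
$$\chi(N)\le6Jb^s=O(\ell^d\log\ell).$$

*No small tile.* Suppose that an exact set $M\supseteq N$ has $m<\ell^{2d}$ elements. Since $m<b^{2s}$, at most $2s-1$ primes in $\mathcal P$ divide $m$. Choose distinct primes $r,r'\in\mathcal P$ that do not divide $m$.

Let $v$ be a nonzero element of $C-C$. By **H2** and **S2**, at least one of $rv$ and $r'v$ lies in $N-N$. In either case, $rr'v$ is an element of $M-M$ multiplied by an integer coprime to $m$. Applying Lemma 2 to the set $rr'C$ gives $m\ge\ell^{2d}$, a contradiction. Hence $\tau_1(N)\ge\ell^{2d}$.

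Finally, given a large $R$, take $\ell=\lfloor R^{1/(2+2d/s)}\rfloor$. Then $N$ has range at most $R$, and $\chi(N)\le R^{d/2}$. Moreover, $\ell^{2d}\ge R^{d-\varepsilon}$, because $d/(1+d/s)>d-d^2/s>d-\varepsilon$. ∎

## 5 Padding to Several Prototiles

Lemma 2 relies on all tiles having the same shape. We now show that a fixed number of shapes removes the obstruction.

We first place disjoint translates of $N$, and we call the uncovered points *holes*. In one region the holes will form cosets of a finite group $K$, and in another they will form cosets of a second finite group $K'$. Each coset of holes is then attached to a translate of $N$ in the other region. A tile only has to record whether something is attached to it, so few shapes are needed.

**Theorem 3.** *Let $d\ge1$, and suppose that $N$ has a collision-free schedule with $m$ slots. Then $N$ has a padded tiling with four prototiles and cost at most $|N|+4m+2$. In particular,*
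$$\tau_4(N)\le|N|+4\chi(N)+2\le5\chi(N)+2.$$

*Proof.* Let $c\colon L\to\{1,\dots,m\}$ be the given schedule; no spatial periodicity is assumed. Choose an integer $\rho\ge1$ such that $|u_1|\le\rho$ for all $u\in N$, and put $e=\rho e_1$. We work in the quotient $G$ of $L$ by the subgroup generated by $20m(m+1)e$. The set $N$ maps injectively into $G$, and we identify it with its image.

The element $20e$ generates a cyclic subgroup of $G$ of order $m(m+1)$. This subgroup is the direct sum of subgroups
$$K=\{\kappa_1,\dots,\kappa_m\}\qquad\text{and}\qquad K'=\{\kappa'_1,\dots,\kappa'_{m+1}\}.$$
For integers $0\le i<j\le20$, put
$$S[i,j)=\{x\in L\mid i\rho\le x_1<j\rho\},\qquad Z[i,j)=S[i,j)+K+K'\subseteq G.$$
Every element of $G$ has a unique expression $x+\kappa+\kappa'$ with $x\in S[0,20)$, $\kappa\in K$, and $\kappa'\in K'$. Define
$$A=\{x+\kappa+\kappa'_{c(x)}\mid x\in S[1,7),\ \kappa\in K\},$$
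$$B=\{x+\kappa_{c(x)}+\kappa'\mid x\in S[9,13),\ \kappa'\in K'\}.$$

We place a translate of $N$ at every point of $A\cup B\cup(B+6e)$. The three families lie in the zones $Z[0,8)$, $Z[8,14)$, and $Z[14,20)$, which partition $G$.

These translates are pairwise disjoint. Indeed, suppose that the translates at $x+\kappa+\kappa'_{c(x)}$ and $y+\lambda+\kappa'_{c(y)}$ in $A$ meet. Uniqueness of the expression above gives $\kappa=\lambda$, $c(x)=c(y)$, and $x+u=y+v$ for some $u,v\in N$. Since $c$ is collision-free, $x=y$. The same argument applies to $B$, and hence to $B+6e$.

The set $A$ is invariant under $K$, and $B$ is invariant under $K'$. Consequently, the holes in $Z[0,8)$ form a union of cosets of $K$, and the holes in $Z[8,14)$ form a union of cosets of $K'$. The holes in $Z[14,20)$ are obtained from the latter by adding $6e$.

On the other hand, $B$ contains exactly one point of each coset of $K$ in $Z[9,13)$, and $A$ contains exactly one point of each coset of $K'$ in $Z[1,7)$. Therefore, in each row of the following table, the sets $t+E_i$ partition the region on the right.

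| $t$ ranges over | attached set | region |
|---|---|---|
| $B$ | $E_1=K-9e$ | $Z[0,4)$ |
| $B+6e$ | $E_2=K-11e$ | $Z[4,8)$ |
| $A$ | $E_3=K'+\{7e,13e\}$ | $Z[8,20)$ |

By the preceding description of the holes, each of these sets $t+E_i$ either consists entirely of holes or contains no hole. In the first case, we enlarge the tile $t+N$ to $t+(N\cup E_i)$. In the second case, we leave it unchanged. The three regions partition $G$, so every hole is now covered exactly once.

We have obtained a padded tiling of $G$ with the prototiles
$$N,\qquad N\cup E_1,\qquad N\cup E_2,\qquad N\cup E_3.$$
Its cost is at most $|N|+m+m+2(m+1)$, and Lemma 1 completes the proof. ∎

Together with the greedy bound on $\chi(N)$, the theorem gives $\tau_4(N)\le4n^2$ for all neighborhoods with $n\ge2$ points. This order of growth cannot be improved by any schedule. The neighborhood consisting of the multiples of $e_1$ by $0,1,\dots,a-1$ and by $a,2a,\dots,a^2$ has $2a$ points, and it forces $a^2+1$ consecutive sensors into distinct slots.

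In the proof above, the translates of $N$ are placed in strips that are narrower than the zones they affect. For this reason, the wide zone had to be filled from two narrow ones, using two different prototiles. If $d\ge2$, then one can avoid these margins at a polynomial price.

**Theorem 4.** *If $d\ge2$, then every neighborhood $N$ with $n$ points satisfies $\tau_3(N)\le7n^4$.*

*Proof.* We may assume that $n\ge2$. Let $q$ be the least power of two with $q\ge n^2$. Put $\Delta=\mathbf Z/q\mathbf Z\times\mathbf Z/2\mathbf Z$ and $\delta=(0,1)$. For $\lambda\in\mathbf Z/q\mathbf Z$, the map
$$\psi(x)=(\lambda x_1+x_2,\ x_1)$$
is a homomorphism from $L$ onto $\Delta$.

A vector $v$ can satisfy $\psi(v)=\delta$ only if $v_1$ is odd, and then it does so for exactly one $\lambda$. Since $N-N$ has fewer than $q$ nonzero elements, we can choose $\lambda$ so that $\delta\notin\psi(N-N)$. Hence $\psi(N)$ lies in a set $\Gamma$ of size $q$ such that $\Delta$ is the disjoint union of $\Gamma$ and $\Gamma+\delta$.

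Let $m_1,m_2$ be the two odd integers in $[n^2,n^2+3]$; they are coprime. For $i=1,2$, put $G_i=\mathbf Z/m_i^a\mathbf Z$, and let $\phi_i\colon L\to G_i$ be the reduction of $\pi$. We take $a\ge1$ so large that both maps are injective on $N$. Let $K_i$ be the subgroup of order $m_i$ in $G_i$.

We choose a set $I_i$ with one point in each coset of $K_i$ such that the translates $t+\phi_i(N)$, $t\in I_i$, are disjoint. This can be done greedily. In any given coset, each nonzero element of $N-N$ excludes at most one candidate, and $m_i>n(n-1)$. Put $H_i=G_i\setminus(I_i+\phi_i(N))$.

The groups $G_1$, $G_2$, and $\Delta$ have pairwise coprime orders. Thus, $(\phi_1,\phi_2,\psi)$ maps $L$ onto $G=G_1\times G_2\times\Delta$, and it is injective on $N$. The image of $N$ lies in
$$P=\{(\phi_1(u),\phi_2(u),\gamma)\mid u\in N,\ \gamma\in\Gamma\}.$$
Place a translate of $P$ at every point of
$$(I_1\times G_2\times\{0\})\ \cup\ (G_1\times I_2\times\{\delta\}).$$
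These translates are disjoint, and the holes are the points of
$$(H_1\times G_2\times\Gamma)\ \cup\ (G_1\times H_2\times(\Gamma+\delta)).$$

Attach $E_1=\{0\}\times K_2\times(\Gamma+\delta)$ to the tiles placed at the points of $H_1\times I_2\times\{\delta\}$. Since $2\delta=0$, this covers the first set of holes exactly once. Attach $E_2=K_1\times\{0\}\times(\Gamma+\delta)$ to the tiles placed at the points of $I_1\times H_2\times\{0\}$. This covers the second set exactly once.

The result is a padded tiling with the prototiles $P$, $P\cup E_1$, and $P\cup E_2$. Its cost is at most
$$q(n+m_1+m_2)\le2n^2(2n^2+n+4)\le7n^4,$$
and Lemma 1 applies. ∎

## 6 Conclusions

We have determined how far the tiling method of [7] extends to arbitrary neighborhoods when a single prototile is used. Its worst-case cost is exactly $2^{n-1}$ slots for $n$ points, and its worst-case ratio to the optimum is $R^{d/2+o(1)}$ for range $R$. With four prototiles, the method comes within a constant factor of every collision-free schedule. Theorem 3 is a statement about the existence of good tilings: its proof converts a given schedule and does not find an optimal one.

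The main remaining question is whether $\tau_2(N)$ is bounded by a polynomial in $|N|$. Lemma 2 does not apply to two prototiles, and both constructions in Section 5 use one prototile for the tiles with nothing attached and at least two more for the holes. We also do not know whether three prototiles give a polynomial bound when $d=1$, or a constant factor in any dimension.
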